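\documentclass[a4paper,12pt,reqno]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Ironing Without Piecewise Monotonicity:\\ Short Menus for Rough Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study how much a screening planner loses by offering only $N$ contracts when the solution to the relaxed problem may oscillate at every scale. Preferences are smooth, virtual values are quasi-concave with non-degenerate peaks, and no single contract is optimal. With a Lipschitz type density, the loss has the familiar order $N^{-2}$. For $0<\alpha<1$ and almost every $\alpha$-H\"older density, in the sense of prevalence, I show that it has order $N^{-1-1/\alpha}$ up to a power of $\log N$. No $\alpha$-H\"older density gives a faster rate. For almost every continuous density, the loss vanishes faster than any power of $N$. The reason is that ironing gathers most types into a few pools.
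\end{abstract}

\section{Introduction}

This note asks how many contracts a planner needs in a screening problem that calls for a great deal of ironing. Ironing restores monotonicity when the type-by-type maximizer of virtual values, the \emph{relaxed solution}, fails to be non-decreasing. One way to iron is to transform the virtual values \citep{myerson,toikka,augias}. \citet{tokarski} works with the relaxed solution instead. He shows that if virtual values are quasi-concave and the relaxed solution changes direction finitely often, the planner need only consider its truncations, which pool types on each of its decreasing pieces.

The relaxed solution, however, is generally only as regular as the density of types. If the density is merely continuous, it can change direction at every scale. One might expect such a problem to need an elaborate menu. But every change of direction also forces some pooling, and a pool is served by a single contract. Which effect wins?

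I measure the answer by the loss $L_N$ from offering at most $N$ contracts. The benchmark rate for this loss is $N^{-2}$ \citep{wilson,wong,byz}. I assume that virtual values are quasi-concave with non-degenerate peaks and that no single contract is optimal. Theorem~\ref{th:1} says that roughness never makes the rate worse than the benchmark, and limits how much it can help: if the relaxed solution is $\alpha$-H\"older, then $L_N$ is at least of order $N^{-1-1/\alpha}$. Theorem~\ref{th:2}, the main result, says that this best case is also the typical one. In the standard screening model with smooth preferences and for $0<\alpha<1$, almost every $\alpha$-H\"older density attains the bound up to a power of $\log N$. For a density with Brownian fluctuations, the loss is $N^{-3+o(1)}$.

The effect does not require infinitely many oscillations. If a typical $\alpha$-H\"older density is replaced by its linear interpolation on $m$ equal intervals, with $m$ large, the loss has order
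\[
N^{-1-1/\alpha}+m^{\alpha-1}N^{-2},
\]
again up to a power of $\log N$. The benchmark rate thus takes over only at about $m^\alpha$ contracts.

The closest mathematical results that I know concern the Burgers equation. In the present language, they treat the virtual value $\phi(\theta)x-x^2/2$, where $\phi$ is a fractional Brownian motion with drift. The types that escape pooling then form a set whose dimension is the Hurst index of $\phi$. This was conjectured by \citet{saf} and proved by \citet{sinai} for Brownian motion and by \citet{molchan} in general. Those proofs use the description of the solution by a convex minorant, together with the self-similarity and stationary increments of the noise. None of these is available here, since virtual values need not be concave and the noise is added to an arbitrary density. I rely instead on truncations in the spirit of \citet{tokarski} and on first-order conditions. Quantization theory tells us that singular distributions can be approximated by $N$ points with mean squared error $o(N^{-2})$ \citep{gl}; the work below lies in showing that ironing typically produces such a distribution of allocations, and in finding the rate.

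\section{Problem}\label{sec:problem}

Types lie in $[0,1]$ and allocations in an interval $[l,h]$. An \emph{allocation rule} is a non-decreasing function $x:[0,1]\to[l,h]$, and its value to the planner is:
\[
F[x]=\int_0^1 J(x(\theta),\theta)\,d\theta .
\]
Subscripts denote partial derivatives, $\|\cdot\|$ is the supremum norm, and $R:=\max\{1,h-l\}$.

\begin{assumption}\label{ass:1}
The virtual value $J$ is regular in the following sense:
\begin{enumerate}
\item $J$, $J_x$ and $J_{xx}$ are continuous on $[l,h]\times[0,1]$.
\item Peaks are non-degenerate: $J_{xx}<0$ wherever $J_x=0$.
\end{enumerate}
\end{assumption}

An optimal allocation rule exists by Helly's selection theorem and dominated convergence. A menu of $N$ contracts corresponds to a rule with at most $N$ values, so the object of interest is:
\[
L_N:=\max_x F[x]-\sup\{F[z]: z\text{ is an allocation rule with at most $N$ values}\}.
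\]

Assumption~\ref{ass:1} makes $J(\cdot,\theta)$ strictly quasi-concave, though not necessarily concave. The relaxed solution $x_R(\theta):=\arg\max_y J(y,\theta)$ is therefore unique and continuous. I do not assume that it is piecewise monotonic. The condition $L_1>0$ says that no constant rule is optimal. It holds whenever $x_R(0)<x_R(1)$, because a constant above $x_R(0)$ can be profitably lowered near $0$, and one below $x_R(1)$ can be profitably raised near $1$.

Two consequences of Assumption~\ref{ass:1} will be useful. By compactness, there is $\nu>0$ with $\max\{|J_x|,-J_{xx}\}>\nu$ everywhere. As $y$ moves away from $x_R(\theta)$, the quantity $|J_x(y,\theta)|$ thus grows at rate at least $\nu$ whenever it is at most $\nu$. Hence, with $\mu:=\nu/R$:
\begin{equation}\label{eq:growth}
J_x(y,\theta)\,(x_R(\theta)-y)\ \ge\ \mu\,(x_R(\theta)-y)^2\qquad\text{for all }y,\theta .
\end{equation}
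Next, take $y=x_R(\theta')$, for which $J_x(y,\theta')(x_R(\theta)-y)\le0$. Subtracting a multiple of this inequality from \eqref{eq:growth} gives:
\begin{equation}\label{eq:modulus}
\mu\,|x_R(\theta)-x_R(\theta')|\ \le\ \max_y\,|J_x(y,\theta)-\lambda J_x(y,\theta')|\qquad\text{for all }\lambda\ge0 .
\end{equation}

\section{Bounds on the loss}\label{sec:bounds}

I begin with bounds that require no genericity.

\begin{theorem}\label{th:1}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}
\item $L_N\le 2R^2\|J_{xx}\|\,N^{-2}$ for all $N\ge2$.
\item Suppose $L_1>0$ and $|x_R(\theta)-x_R(\theta')|\le H|\theta-\theta'|^\alpha$ for all $\theta,\theta'$, where $\alpha\in(0,1]$ and $H\ge1$. Then for all $N$:
\[
L_N\ \ge\ c\,H^{-1/\alpha}N^{-1-1/\alpha}.
\]
The constant $c>0$ depends only on $\alpha$, $R$, an upper bound on $\|J_x\|$, and positive lower bounds on $\mu$ and $L_1$.
\end{enumerate}
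\end{theorem}

The two bounds have the same order when $x_R$ is Lipschitz. For $\alpha<1$ they leave a gap, which Section~\ref{sec:typical} closes, up to logarithms, for typical densities.

\paragraph{Proof of Theorem~\ref{th:1}.} I normalize every optimal rule $x$ so that $x(0)=x(0^+)$ and $x(1)=x(1^-)$, and use the following terms:

\begin{definition}
A type is \textbf{separated} if it has no neighborhood in $[0,1]$ on which $x$ is constant. I write $S$ for the closed set of separated types. The connected components of $[0,1]\setminus S$ are \textbf{pools}.
\end{definition}

The upper bound follows from three lemmas. The first two are versions of known properties of optimal rules \citep[see][]{gl84,ns,tokarski,augias,ganli}. I prove them in the form needed here.

\begin{lemma}\label{lem:contact}
Every optimal rule $x$ is continuous. For $\theta\in S$, it satisfies $x(\theta)=x_R(\theta)$ and $J_x(x(\theta),\theta)=0$.
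\end{lemma}

\begin{proof}
Let $t\in(0,1)$ and suppose $x(t^+)>x_R(t)$. Choose $y$ strictly between these numbers, and $t_1<t<t_2$ such that $x_R<y$ on $[t_1,t_2]$. Truncate $x$ from above by $k:=\max\{y,x(t_1)\}$ on $[0,t_2]$. The result is an allocation rule, and every affected type moves strictly closer to $x_R$ without crossing it. Optimality therefore requires $x\le k$ on $[t_1,t_2)$. Since $x(t^+)>y$, we must have $k=x(t_1)$, so $x$ is constant near $t$. By symmetry, the same is true if $x(t^-)<x_R(t)$.

Every $t\in S\cap(0,1)$ thus satisfies $x(t^+)\le x_R(t)\le x(t^-)$. It follows that $x$ is continuous and equals $x_R$ at these types. The set $S$ is then the support of the measure $dx$, which gives no mass to the types with $x(\theta)\in\{x(0),x(1)\}$. The remaining separated types are therefore dense in $S$. For them, $x(\theta)=x_R(\theta)\in(l,h)$ and so $J_x(x(\theta),\theta)=0$. Both equalities extend to $S$ by continuity.
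\end{proof}

In particular, the rise of $x$ over an interval is either zero or the difference between the values of $x_R$ at the last and first separated types in that interval. Hence, for $\theta<\theta'$:
\begin{equation}\label{eq:inherit}
x(\theta')-x(\theta)\ \le\ \max_{[\theta,\theta']}x_R-\min_{[\theta,\theta']}x_R .
\end{equation}

\begin{lemma}\label{lem:foc}
Let $x$ be optimal and non-constant, and let $\underline\theta:=\min S$ and $\overline\theta:=\max S$. The function
\[
\Lambda(t):=\int_{\underline\theta}^t J_x(x(\theta),\theta)\,d\theta
\]
is non-negative on $[\underline\theta,\overline\theta]$ and zero on $S$.
\end{lemma}

\begin{proof}
Consider a pool $(a,b)\subset[\underline\theta,\overline\theta]$ with allocation $y$. Since $a,b\in S$, we have $0<a<b<1$, with $x<y$ to the left of $a$ and $x>y$ to the right of $b$. Fix $t\in(a,b]$ and truncate $x$ from above by $y-\epsilon$ on $[0,t]$. The affected types below $a$ move by at most $\epsilon$, and their measure vanishes with $\epsilon$. So $F$ changes by $-\epsilon\int_a^tJ_x(y,\theta)d\theta+o(\epsilon)$, which shows $\int_a^tJ_x(y,\theta)d\theta\ge0$. Truncating $x$ from below by $y+\epsilon$ on $[a,1]$ similarly gives $\int_a^bJ_x(y,\theta)d\theta\le0$. Each whole pool thus contributes zero to $\Lambda$, and an initial segment of a pool contributes a non-negative amount. Separated types contribute zero by Lemma~\ref{lem:contact}.
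\end{proof}

\begin{lemma}\label{lem:round}
Suppose $n\ge0$ pools of an optimal rule cover all of $[0,1]$ except a set of measure $\omega$. Then for every integer $k\ge1$:
\[
L_{n+k+1}\ \le\ \tfrac12R^2\|J_{xx}\|\,\omega\,k^{-2}.
\]
\end{lemma}

\begin{proof}
We may assume that the optimal rule $x$ is not constant. Let $Y$ consist of the allocations of the $n$ pools and of $k+1$ equally spaced points running from $x(0)$ to $x(1)$. Let $z$ be $x$ rounded down to $Y$. The difference $z-x$ is constant on each pool and vanishes outside $[\underline\theta,\overline\theta]$. Lemmas~\ref{lem:contact} and~\ref{lem:foc} therefore give:
\[
\int_0^1J_x(x(\theta),\theta)\,(z(\theta)-x(\theta))\,d\theta=0 .
\]
By Taylor's theorem, $F[x]-F[z]\le\frac12\|J_{xx}\|\int_0^1(z-x)^2d\theta$. Finally, $z=x$ on the $n$ pools and $|z-x|\le R/k$ elsewhere.
\end{proof}

Part~1 is Lemma~\ref{lem:round} with $n=0$ and $k=N-1$.

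For part~2, I show that truncation yields a definite gain at each jump of a finite menu. Let $z$ be a rule with at most $N$ values, and set $\sigma:=\min\{1/4,\ L_1/(6R\|J_x\|)\}$. If $z(1-\sigma)-z(\sigma)<\sigma$, then $\int_0^1|z-z(\sigma)|\,d\theta\le3\sigma R$. The value of $z$ is then within $L_1/2$ of that of a constant rule, so $z$ loses at least $L_1/2$, which suffices.

Otherwise, consider the points $t_i\in[\sigma,1-\sigma]$ at which $z$ jumps, from $a_i:=z(t_i^-)$ to $b_i:=z(t_i^+)$. There are fewer than $N$ of them, and $\sum_i(b_i-a_i)\ge\sigma$. After the reflection $(y,\theta)\mapsto(-y,1-\theta)$ if necessary, the jumps with $x_R(t_i)\le(a_i+b_i)/2$ account for at least half of this sum. Keep only those jumps, and define:
\[
d_i:=\frac{\sigma(b_i-a_i)}{4R},\qquad e_i:=\Bigl(\frac{d_i}{H}\Bigr)^{1/\alpha}.
\]
Then $\sum_id_i\ge\sigma^2/(8R)$, $d_i\le(b_i-a_i)/4$ and $e_i\le\sigma$. The H\"older condition gives $x_R\le b_i-d_i$ on $[t_i,t_i+e_i]$.

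For each $i$, truncate $z$ from above by $b_i-d_i$ on $[0,t_i+e_i]$, and call the resulting allocation rule $z^*$. The $i$th truncation does not bind to the left of $t_i$, so $z^*\ge x_R$ wherever $z^*<z$. The region between the graphs of $z^*$ and $z$ contains the disjoint rectangles $(t_i,t_i+e_i)\times(b_i-d_i,b_i)$. By \eqref{eq:growth} and Jensen's inequality:
\begin{align*}
F[z^*]-F[z]&\ \ge\ \mu\int_0^1\!\int_{z^*(\theta)}^{z(\theta)}(y-x_R(\theta))\,dy\,d\theta\ \ge\ \frac\mu2\sum_ie_id_i^2\\
&\ =\ \frac\mu2H^{-1/\alpha}\sum_id_i^{2+1/\alpha}\ \ge\ \frac\mu2\Bigl(\frac{\sigma^2}{8R}\Bigr)^{2+1/\alpha}H^{-1/\alpha}N^{-1-1/\alpha}.
\end{align*}
Since $F[z^*]\le\max_xF[x]$, this proves part~2.\qed

\section{Typical densities}\label{sec:typical}

I now let the virtual value come from the usual screening model. An agent's payoff is $u(x,\theta)$ minus his payment, and his outside option is zero. The planner maximizes profit. Total surplus, which is $u$ minus a cost that may depend on the type, is $s(x,\theta)$.

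\begin{assumption}\label{ass:2}
The primitives are as follows:
\begin{enumerate}
\item $u$ and $s$ are three times continuously differentiable on $[l,h]\times[0,1]$, with $u_\theta\ge0$ and $u_{x\theta}>0$.
\item When types have the continuous density $p$, the virtual value is:
\[
J^p(x,\theta)=p(\theta)\,s(x,\theta)-P(\theta)\,u_\theta(x,\theta),\qquad\text{where }P(\theta):=\int_\theta^1p(t)\,dt .
\]
\end{enumerate}
\end{assumption}

Multiplying $p$ by a constant only rescales the objective, so I do not normalize its mass. I call a continuous function $p$ \textbf{admissible} if it is strictly positive and $J^p$ satisfies Assumption~\ref{ass:1}, and I write $L_N(p)$ for the corresponding loss. Admissibility is an open condition in the supremum norm, and the constants $\nu$ and $\mu$ can be chosen uniformly near any admissible density.

Every positive continuous density is admissible if $s_x/u_{x\theta}$ has a negative derivative in $x$. An example is the model of \citet{mr} with $u=\theta x$, $s=\theta x-x^2/2$ and $[l,h]=[0,1]$. There $x_R(0)=0$ and $x_R(1)=1$, so $L_1(p)>0$ holds automatically as well.

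Let $C^\alpha$ be the Banach space of $\alpha$-H\"older functions on $[0,1]$, and let $C^0$ be the space of continuous functions. I use the notion of prevalence \citep{hsy}, which \citet{az} adapted to economic models:

\begin{definition}
A property holds for \textbf{almost every} $p\in C^\alpha$ if the exceptions lie in a Borel set $E$ such that some compactly supported probability measure on $C^\alpha$ gives measure zero to every translate of $E$.
\end{definition}

In finite dimensions this is the same as holding Lebesgue-almost everywhere. A non-empty open set is never negligible in this sense, so it is meaningful to speak of almost every admissible density. Finally, let $p_m$ be the piecewise linear function that agrees with $p$ at $0,1/m,2/m,\dots,1$.

\begin{theorem}\label{th:2}
Let Assumption~\ref{ass:2} hold. Fix $\alpha\in(0,1)$ and let $\gamma:=6(1+\alpha)/\alpha^2$.
\begin{enumerate}
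\item For almost every admissible $p\in C^\alpha$ with $L_1(p)>0$, there are $c,C,m_0>0$ such that for all $N\ge2$ and $m\ge m_0$:
\begin{gather}
c\,N^{-1-1/\alpha}\ \le\ L_N(p)\ \le\ C(\log N)^\gamma\,N^{-1-1/\alpha},\label{eq:main}\\[4pt]
c\ \le\ \frac{L_N(p_m)}{N^{-1-1/\alpha}+m^{\alpha-1}N^{-2}}\ \le\ C(\log N)^\gamma .\label{eq:interp}
\end{gather}
\item For almost every admissible $p\in C^0$, we have $N^rL_N(p)\to0$ for every $r>0$.
\item Let $p$ be a fixed function in $C^\alpha$ plus a fractional Brownian motion with Hurst index $\alpha$. Almost surely, if $p$ is admissible and $L_1(p)>0$, then $L_N(p)=N^{-1-1/\alpha+o(1)}$.
\end{enumerate}
\end{theorem}

Up to logarithms, a planner facing a typical $\alpha$-H\"older density thus needs $\epsilon^{-\alpha/(1+\alpha)}$ contracts to come within $\epsilon$ of the optimum, rather than $\epsilon^{-1/2}$. In the Mussa--Rosen example the relaxed solution for $p_m$ is piecewise monotonic, so \eqref{eq:interp} describes problems within the setting of \citet{tokarski}. I make no claim that the exponent $\gamma$ is sharp.

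The idea of the proof is as follows. By Lemma~\ref{lem:foc}, all separated types are tied as minimizers of $\Lambda$. On an interval where $x$ stays close to some level $y$, they must be nearly tied as minimizers of $\int_0^tJ_x^p(y,\theta)d\theta$. A rough density does not allow many such near ties at once. So an interval of length $\delta$ can contain many well-spaced separated types only if $x$ rises over it by roughly $\delta^\alpha$ or more. Since $x$ is bounded, there is room for only about $\delta^{-\alpha}$ such intervals. It follows that $N$ pools cover all types but a mass of about $N^{1-1/\alpha}$, and by Lemma~\ref{lem:round} only this mass bears the usual loss of $N^{-2}$.

\paragraph{Proof of Theorem~\ref{th:2}.} A \emph{cell} of generation $j$ is an interval $Q=[k2^{-j},(k+1)2^{-j}]\subset[0,1]$ with $k$ an integer. It is \emph{inner} if it contains neither $0$ nor $1$. Fix a smooth function $\Psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and has compact support in $(-1,2)$. For an inner cell $Q$, let:
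\[
\Psi_Q(\theta):=\Psi(2^j\theta-k),\qquad\psi_Q(\theta):=\Psi'(2^j\theta-k).
\]
Both are supported in $(0,1)$. Adding $\psi_Q$ to a density moves mass from just above $Q$ to just below it.

Call a random continuous function $\xi$ \emph{$\alpha$-rough} if there is a constant $A$ such that, for every $j$, all distinct inner cells $Q_1,\dots,Q_K$ of generation $j$, and every Borel set $E\subset C^0$:
\begin{equation}\label{eq:rough}
\Pr(\xi\in E)\ \le\ \bigl(Aj^22^{\alpha j}\bigr)^K\ \sup_{g\in C^0}\ \mathrm{Leb}\Bigl\{v\in\mathbb R^K:\ g+\sum_{i=1}^Kv_i\psi_{Q_i}\in E\Bigr\}.
\end{equation}
This property is preserved when a fixed continuous function is added to $\xi$ and when $\alpha$ is increased.

\begin{lemma}\label{lem:probe}
For each $\beta\in[0,1)$, there is a $\beta$-rough random function whose law is a compactly supported probability measure on $C^\beta$. Fractional Brownian motion with Hurst index $\alpha$ is $\alpha$-rough.
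\end{lemma}

\begin{proof}
By Fubini's theorem, \eqref{eq:rough} holds if $\xi=g+\sum_iV_i\psi_{Q_i}$, where $V$ is independent of the random function $g$ and has a density bounded by $(Aj^22^{\alpha j})^K$. For the first claim, take independent variables $U_Q$, uniform on $[0,1]$, and set:
\[
\xi:=\sum_{j\ge2}j^{-2}2^{-\beta j}\sum_{Q\text{ inner, of generation }j}U_Q\psi_Q .
\]
At most three terms of the inner sum are non-zero at any point. That sum is therefore $O(1)$ with Lipschitz constant $O(2^j)$, so its $C^\beta$ norm is $O(2^{\beta j})$. The series converges in $C^\beta$ uniformly in $(U_Q)$, and the possible values of $\xi$ form a continuous image of a compact cube. The coefficients of generation $j$ are independent with densities bounded by $j^22^{\beta j}$, as required.

Now let $\xi$ be fractional Brownian motion. By its spectral representation, a smooth function $\psi$ with compact support in $(0,1)$ lies in its Cameron--Martin space, with squared norm at most a constant times $\int|\hat\psi(\zeta)|^2|\zeta|^{2\alpha+1}d\zeta$ \citep[see][for background]{lifshits}. By scaling, the norm of $\psi_{Q_i}$ is at most $A2^{\alpha j}$. The functions $\psi_{Q_i}$ are linearly independent; let $\Gamma$ be their Gram matrix in that space. Projecting onto their span gives the required decomposition with $V\sim\mathcal N(0,\Gamma^{-1})$. The density of $V$ is at most $(\det\Gamma)^{1/2}$, which is at most $(A2^{\alpha j})^K$ by Hadamard's inequality.
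\end{proof}

I next make near ties precise. Let $M_j$ be the least power of two that is at least $j^{2/\alpha}$, and consider only $j$ large enough that $M_j<2^j$. When $j$ is fixed, I write $\delta:=2^{-j}$ and call a cell of length $M_j\delta$ a \emph{block}. For a block $I$, let:
\[
w_I:=1-\max I,\qquad\tau_I:=\frac{w_I\,\delta^{1+\alpha}}{j^4M_j}.
\]
The weight $w_I$ is needed because the density has little effect on the allocations of types near the top. Note that $w_I>0$ implies $w_I\ge M_j\delta\ge j^2\delta$. For any $p\in C^0$, admissible or not, define:
\[
G^p_y(t):=\int_0^tJ^p_x(y,\theta)\,d\theta .
\]

\begin{definition}\label{def:tie}
A \textbf{configuration} of generation $j$ consists of a block $I$ with $w_I>0$, an allocation $y\in[l,h]\cap(l+\delta^3\mathbb Z)$, and pairwise disjoint cells $Q_0,\dots,Q_j\subset I$ of generation $j$, ordered from left to right, on each of which $s_x(y,\cdot)\ge w_I/j$. It is a \textbf{near tie} for $p$ if:
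\[
\Bigl|\min_{Q_i}G^p_y-\min_{Q_0}G^p_y\Bigr|\le\tau_I\qquad\text{for }i=1,\dots,j .
\]
I write $E_\alpha$ for the set of $p\in C^0$ that have near ties in infinitely many generations.
\end{definition}

\begin{lemma}\label{lem:ties}
The set $E_\alpha$ is Borel, and $\Pr(\xi\in E_\alpha)=0$ for every $\alpha$-rough $\xi$.
\end{lemma}

\begin{proof}
Each configuration is a near tie for a closed set of functions, so $E_\alpha$ is Borel. Fix a configuration and note that $Q_1,\dots,Q_j$ are inner. Adding $v_i\psi_{Q_i}$ to $p$ subtracts $v_i\delta\Psi_{Q_i}$ from $P$. Integration by parts shows that it adds $v_iD_i(t)$ to $G^p_y(t)$, where:
\[
D_i(t):=\delta\,\Psi_{Q_i}(t)\,s_x(y,t)+\delta\int_0^t\Psi_{Q_i}(\theta)\bigl(u_{x\theta}(y,\theta)-s_{x\theta}(y,\theta)\bigr)d\theta .
\]
Since the cells are closed and disjoint, $D_i=0$ on $Q_0,\dots,Q_{i-1}$. On $Q_i$, once $j\ge4\|u_{x\theta}-s_{x\theta}\|$, the bound $w_I/j\ge j\delta$ gives:
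\[
D_i\ \ge\ \delta\Bigl(\frac{w_I}{j}-2\delta\|u_{x\theta}-s_{x\theta}\|\Bigr)\ \ge\ \frac{\delta w_I}{2j}.
\]

Now fix $g\in C^0$ and let $p=g+\sum_{i=1}^jv_i\psi_{Q_i}$. The minimum of $G^p_y$ over $Q_0$ does not depend on $v$. The minimum over $Q_i$ depends only on $v_1,\dots,v_i$ and increases in $v_i$ at rate at least $\delta w_I/(2j)$. Given $v_1,\dots,v_{i-1}$, a near tie thus confines $v_i$ to an interval of length at most:
\[
\frac{4j\tau_I}{\delta w_I}=\frac{4\delta^\alpha}{j^3M_j}.
\]
Integrating over $v_j,\dots,v_1$ in turn and applying \eqref{eq:rough}, we see that the configuration is a near tie for $\xi$ with probability at most $(4A/(jM_j))^j$.

There are at most $2^j$ choices of $Q_0$, which determines $I$, at most $M_j^{\,j}$ choices of the other cells, and at most $2R\,8^j$ choices of $y$. The probability of a near tie in generation $j$ is therefore at most $2R(64A/j)^j$. This is summable, and the Borel--Cantelli lemma applies.
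\end{proof}

The rest of the argument is deterministic. The following proposition shows that without near ties, the separated types fit into few cells. It also covers nearby densities, however smooth they are. Let:
\[
\eta_j:=\frac{2^{-\alpha j}}{j^5M_j^2},\qquad q:=6+\frac6\alpha .
\]

\begin{proposition}\label{prop:cover}
Let $p\notin E_\alpha$ be admissible. There are $j_0$ and $C_0$ with the following property. If $j\ge j_0$ and $\tilde p\in C^0$ satisfies $\|\tilde p-p\|\le\eta_j$, then $\tilde p$ is admissible, and the separated set of any optimal rule for $\tilde p$ meets at most $C_0j^q2^{\alpha j}$ cells of generation $j$.
\end{proposition}

\begin{proof}
Fix a ball around $p$ in which all densities are admissible, uniformly bounded away from zero, and satisfy \eqref{eq:growth} with the same $\mu$. Below, $c$ and $C$ are positive constants that are uniform over this ball and independent of $j$ and of the optimal rule. I take $j_0$ large relative to these constants, and such that $\eta_{j_0}$ is smaller than the radius of the ball and $p$ has no near ties from generation $j_0$ on.

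Let $x$ be optimal for $\tilde p$. We may assume that it is not constant. The objects $S$, $\Lambda$ and $x_R$ will refer to this problem. By Lemma~\ref{lem:contact}, $\tilde p\,s_x=\tilde P\,u_{x\theta}$ at $(x(\theta),\theta)$ for each separated type $\theta$, so:
\begin{equation}\label{eq:top1}
c(1-\theta)\le s_x(x(\theta),\theta)\le C(1-\theta)\qquad\text{for }\theta\in S .
\end{equation}
Next, apply \eqref{eq:modulus} with $\theta'=1$ and $\lambda=\tilde p(\theta)/\tilde p(1)$. We have:
\[
J_x^{\tilde p}(y,\theta)-\lambda J_x^{\tilde p}(y,1)=\tilde p(\theta)\bigl(s_x(y,\theta)-s_x(y,1)\bigr)-\tilde P(\theta)\,u_{x\theta}(y,\theta),
\]
and hence $|x_R(\theta)-x_R(1)|\le C(1-\theta)$. By \eqref{eq:inherit}:
\begin{equation}\label{eq:top2}
x(1)-x(\theta)\le C(1-\theta)\qquad\text{for all }\theta .
\end{equation}
Call a block $I$ \emph{flat} if $I\subset[\underline\theta,\overline\theta]$, $w_I>0$, and $x$ rises by at most $w_I\eta_j$ over $I$.

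\textbf{Flat blocks.} I claim that $S$ meets at most $2j$ of the generation-$j$ cells in a flat block $I$. Otherwise, taking every second such cell gives disjoint cells $Q_0,\dots,Q_j\subset I$ that all meet $S$. Choose $y\in[l,h]\cap(l+\delta^3\mathbb Z)$ within $\delta^3$ of $x(\min I)$. For large $j$ we have $\delta^3\le w_I\eta_j$, and so $|y-x|\le2w_I\eta_j$ on $I$. Comparing with a separated type in $Q_i$ and using \eqref{eq:top1} and $\delta\le w_I/j^2$, we get:
\[
s_x(y,\cdot)\ \ge\ cw_I-C(w_I\eta_j+\delta)\ \ge\ w_I/j\qquad\text{on }Q_i .
\]
We have therefore found a configuration.

The length of $I$ is at most $w_I$, so $1-\theta\le2w_I$ on $I$. It follows that $|P-\tilde P|\le2w_I\eta_j$ on $I$ and, by \eqref{eq:top1}, that $|s_x(y,\cdot)|\le Cw_I$ on $I$. Thus for $\theta\in I$:
\[
\bigl|J^p_x(y,\theta)-J^{\tilde p}_x(x(\theta),\theta)\bigr|
\le\eta_j|s_x(y,\theta)|+\|u_{x\theta}\|\,|P(\theta)-\tilde P(\theta)|+\|J^{\tilde p}_{xx}\|\,|y-x(\theta)|
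\le Cw_I\eta_j .
\]
So $G^p_y-\Lambda$ varies over $I$ by at most $CM_j\delta w_I\eta_j=C\tau_I/j\le\tau_I$. By Lemma~\ref{lem:foc}, the minimum of $\Lambda$ over every $Q_i$ is zero. The configuration is then a near tie for $p$, a contradiction.

\textbf{Other blocks.} A block that meets $S$ and is not flat either contains one of $\underline\theta,\overline\theta,1$, or has $w_I>0$ and a rise of more than $w_I\eta_j$. There are at most five blocks of the first kind. Sort those of the second kind by the integer $i\in\{1,\dots,j\}$ for which $2^{-i}\le w_I<2^{1-i}$. The blocks with a given $i$ lie within $2^{2-i}$ of the top, where $x$ rises by at most $C2^{-i}$ in total, by \eqref{eq:top2}. There are thus at most $C/\eta_j$ of them. Altogether, at most $Cj/\eta_j$ non-flat blocks meet $S$.

\textbf{Recursion.} Let $n_j$ be the number of cells of generation $j$ that meet $S$. Blocks are the cells of generation $j':=j-\log_2M_j\ge1$, and each contains $M_j$ cells of generation $j$. Since $M_j\le2j^{2/\alpha}$, the last two steps give, for some constant $C_1$:
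\[
n_j\ \le\ 2j\,n_{j'}+CjM_j/\eta_j\ \le\ 2j\,n_{j'}+C_1j^q2^{\alpha j}.
\]
Let $r_j:=n_j/(j^q2^{\alpha j})$. Because $M_j^\alpha\ge j^2$, we obtain:
\[
r_j\ \le\ \frac2j\,r_{j'}+C_1\ \le\ \frac12\,r_{j'}+C_1 .
\]
The sequence $\eta_j$ is decreasing, so the same inequality holds in every generation from $j_0$ to $j$. In generations $1\le i<j_0$ we have $r_i\le2^{j_0}$. By induction, $r_j\le C_0:=\max\{2^{j_0},2C_1\}$.
\end{proof}

I now turn this count into a bound on the loss. Let $p\notin E_\alpha$ be admissible, and let $\tilde p\in C^0$ satisfy $\rho:=\|\tilde p-p\|\le\eta_{j_0}$. For $N$ above a threshold that does not depend on $\tilde p$, there is a largest $j\ge j_0$ such that:
\[
C_0j^q2^{\alpha j}\le N/4\qquad\text{and}\qquad\rho\le\eta_j .
\]
It satisfies $j\le C\log N$. Since $j+1$ violates one of the two conditions, it also satisfies $2^{-\alpha j}\le Cj^q(N^{-1}+\rho)$.

Take an optimal rule for $\tilde p$ and remove from $[0,1]$ the cells of generation $j$ that meet its separated set. At most $N/4+1$ intervals remain, and each lies in a pool. As $\gamma=q/\alpha$, the removed cells have total length at most:
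\begin{equation}\label{eq:mass}
C_0j^q2^{-(1-\alpha)j}\ \le\ C(\log N)^{\gamma}\,(N^{-1}+\rho)^{1/\alpha-1}.
\end{equation}
Lemma~\ref{lem:round} with $k=\lfloor N/2\rfloor$ now yields:
\begin{equation}\label{eq:robust}
L_N(\tilde p)\ \le\ C(\log N)^\gamma\,N^{-2}\,(N^{-1}+\rho)^{1/\alpha-1}.
\end{equation}
By part~1 of Theorem~\ref{th:1}, this extends to all $N\ge2$ after increasing $C$.

For the lower bounds, note that \eqref{eq:modulus} with $\lambda=1$ gives, uniformly over $\tilde p$ near $p$:
\begin{equation}\label{eq:holder}
|x_R(\theta)-x_R(\theta')|\ \le\ C\bigl(|\tilde p(\theta)-\tilde p(\theta')|+|\theta-\theta'|\bigr).
\end{equation}

\textbf{Part 1.} By Lemmas~\ref{lem:probe} and~\ref{lem:ties}, and because roughness is preserved by translation, almost every $p\in C^\alpha$ lies outside $E_\alpha$. Take such a $p$ that is admissible and has $L_1(p)>0$. The upper bound in \eqref{eq:main} is \eqref{eq:robust} with $\rho=0$. The lower bound follows from \eqref{eq:holder} and Theorem~\ref{th:1}, and does not use $p\notin E_\alpha$.

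Let $H$ be the H\"older constant of $p$. Then $\|p_m-p\|\le Hm^{-\alpha}$, so \eqref{eq:robust} gives the upper bound in \eqref{eq:interp}. Moreover, $p_m$ is Lipschitz with constant $Hm^{1-\alpha}$. Using this at distances below $1/m$, and the bound on $\|p_m-p\|$ at larger distances, shows that $p_m$ is also $\alpha$-H\"older with constant $3H$. Finally, $L_1(p_m)\to L_1(p)>0$ because $J^{p_m}\to J^p$ uniformly. By \eqref{eq:holder}, we can thus apply Theorem~\ref{th:1} to $p_m$ twice, with exponents $\alpha$ and $1$. For large $m$, with $c$ independent of $m$, we obtain:
\[
L_N(p_m)\ge cN^{-1-1/\alpha}\qquad\text{and}\qquad L_N(p_m)\ge c\,m^{\alpha-1}N^{-2}.
\]
Averaging the two gives the lower bound in \eqref{eq:interp}.

\textbf{Part 2.} The random function of Lemma~\ref{lem:probe} with $\beta=0$ is $(1/n)$-rough for every $n\ge2$. So almost every $p\in C^0$ lies outside $\bigcup_{n\ge2}E_{1/n}$. The proof of \eqref{eq:robust} did not use H\"older continuity of $p$. If $p$ is admissible, it therefore applies with $\rho=0$ and $\alpha=1/n$ for every $n\ge2$.

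\textbf{Part 3.} By Lemmas~\ref{lem:probe} and~\ref{lem:ties}, $p\notin E_\alpha$ almost surely, and \eqref{eq:robust} gives the upper bound. Almost surely, $p$ is also $\beta$-H\"older for every $\beta<\alpha$. The lower bound follows from \eqref{eq:holder} and Theorem~\ref{th:1} by letting $\beta\uparrow\alpha$.\qed

\section{Sizes of the pools}

The proof also describes the unrestricted optimum for the densities in Theorem~\ref{th:2}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:2} hold and fix $\alpha\in(0,1)$. For almost every admissible $p\in C^\alpha$ and every non-constant optimal rule, the separated set has Hausdorff and box dimension $\alpha$, and the $n$th longest pool has length $n^{-1/\alpha+o(1)}$.
\end{corollary}

Almost every type is therefore pooled, and the market shares of the contracts follow a power law. This is the counterpart, for screening, of the picture found for the Burgers equation by \citet{saf}, \citet{sinai} and \citet{molchan}. The use of H\"older continuity to bound the dimension from below is also familiar from that literature.

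\begin{proof}
Let $p\in C^\alpha\setminus E_\alpha$ be admissible and let $x$ be optimal and non-constant. By Proposition~\ref{prop:cover}, the upper box dimension of $S$ is at most $\alpha$. By \eqref{eq:inherit} and \eqref{eq:holder}, $x$ is $\alpha$-H\"older. It maps $S$ onto the interval $[x(0),x(1)]$, so the Hausdorff dimension of $S$ is at least $\alpha$.

In particular, $S$ is null and infinite, so there are infinitely many pools. Let $\ell_1\ge\ell_2\ge\dots$ be their lengths and let $T_n:=\sum_{i>n}\ell_i$. By \eqref{eq:mass} with $\rho=0$, $T_n\le C(\log n)^\gamma n^{1-1/\alpha}$ for large $n$. On the other hand, the whole rise of $x$ takes place outside the $n$ longest pools, on at most $n+1$ intervals of total length $T_n$. H\"older continuity and Jensen's inequality give $x(1)-x(0)\le C(n+1)^{1-\alpha}T_n^\alpha$, so $T_n\ge cn^{1-1/\alpha}$.

The upper bound on $\ell_n$ now follows from $n\ell_{2n}\le T_n$. For the lower bound, fix $\epsilon>0$ and let $n':=\lceil n^{1+\epsilon}\rceil$. For large $n$ we have $T_{n'}\le T_n/2$, and so $n'\ell_n\ge T_n-T_{n'}\ge cn^{1-1/\alpha}/2$.
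\end{proof}

\end{document}
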